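\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\vf}{\varphi}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[Exact exponents of measure concentration]{Exact upper tail exponent for weakly Lipschitz $L^q$-valued functions on the Hamming cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct weakly Lipschitz functions on the Hamming cube, with values in $L^q$ or in the Schatten class $S_q$, $q\ne2$, whose norms have heavier upper tails than is possible in Gauss space. The examples are extremal: they give the critical exponent $\tau_q\in[1/4,1/2]$ for deviations of the norm above its mean. For instance, $\tau_4=3/8$. Under the stronger Lipschitz condition used by Borichev and Volberg, the critical exponent is $1/2$ in every space of finite cotype.
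\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Borichev and Volberg \cite{BV} proved subgaussian concentration for Lipschitz functions on the Hamming cube with values in a space of finite cotype. They stressed that their constant in the exponent, $1/(4e)$, does not depend on the space. We ask what the best constant is, and whether it too is independent of the space. In Gauss space it is always $1/2$, by the chain rule. On the cube the classical methods give $1/2$ for real functions, but only $1/4$ for convex functions and norms, see \cite{BG}, \cite{L} and \cite[Section 4.3]{T}.

\medskip

Let $\Om_2^n=\{-1,1\}^n$. The symbols $\bE,\bP$ refer to the uniform measure, and $\EE,\PP$ to all other randomness. We write $G$ for a standard Gaussian variable. Normed spaces are nonzero and are regarded as real spaces. For $f:\Om_2^n\to E$ put
$$
D_if(x)=\frac{f(x)-f(x^i)}2,
$$
where $x^i$ is $x$ with the $i$-th sign changed. We use two Lipschitz norms from \cite{BV}:
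\begin{align*}
W(f)&=\max_x\sup_{\|\xi\|_{E^*}\le1}\Big(\sum_i\langle\xi,D_if(x)\rangle^2\Big)^{1/2}
=\max_x\max_{\sum c_i^2\le1}\Big\|\sum_ic_iD_if(x)\Big\|,\\
P(f)&=\max_x\Big(\bE_\delta\Big\|\sum_i\delta_iD_if(x)\Big\|^2\Big)^{1/2}.
\end{align*}
The first is the \emph{weak Lipschitz norm}, and $W(f)\le P(f)$. As in \cite{IVHV}, $E$ has cotype $Q\in[2,\infty)$ with constant $C(E)$ if $\sum\|v_k\|^Q\le C(E)^Q\,\bE_\delta\|\sum\delta_kv_k\|^Q$ for all finite families $v_k\in E$. For such a space, Theorem 2.1 of \cite{BV} states that
\begin{equation}
\label{BV1}
P(f)\le1\quad\Longrightarrow\quad \bE e^{\frac1{4e}\|f-\bE f\|^2}\le e^{c_0C(E)^2Q^2}.
\end{equation}
Its proof combines a bound for low moments from \cite{IVHV} with inequality (3.12) of \cite{BV}, which holds in every normed space for $p\ge2$:
\begin{equation}
\label{BV2}
W(f)\le1\quad\Longrightarrow\quad \Ent\|f\|^p\le p^2\big(\bE\|f\|^p\big)^{1-2/p}.
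\end{equation}
Here $\Ent h=\bE h\log h-\bE h\log\bE h$. The weak norm does not control $\bE\|f-\bE f\|$, as $f(x)=x\in\ell^2_n$ shows. It does control the deviation of $\|f\|$ above $\bE\|f\|$, and this deviation is our main object.

\section{Main ideas}
\label{idea}

The norm of $f$ is convex along each edge of the cube, so its slope over the edge is a weighted mean of its slopes at the two ends. The weak Lipschitz condition bounds only these end slopes. In a Hilbert space, far from the origin, both weights are close to $1/2$. In $L^q$ they can be as unequal as $(1\pm\gamma_q)/2$, where
\begin{equation}
\label{gamma}
\gamma_q:=\max_{m\in\bR}\frac{\int_{-1}^1s\,|m+s|^{q-2}\,ds}{\int_{-1}^1|m+s|^{q-2}\,ds}\quad(1<q<\infty),\qquad \gamma_1=\gamma_\infty:=1.
\end{equation}
This costs a factor $1+\gamma_q^2$ in the log-Sobolev inequality (LSI). Our example is a tensor product of two-dimensional vectors, in which this loss occurs in all $n$ directions at once. Put
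$$
\tau_q:=\frac1{2(1+\gamma_q^2)}.
$$

\begin{thm}
\label{main}
Let $1\le q\le\infty$, and let $E$ be $\ell^q$, $L^q[0,1]$ or the Schatten class $S_q$.

{\rm(a)} There are functions $f_k:\Om_2^{n_k}\to E$ with $W(f_k)\le1$ and $\bE f_k=0$ such that
$$
\|f_k\|-\bE\|f_k\|\longrightarrow\sqrt{1+\gamma_q^2}\;G\quad\text{in distribution}.
$$

{\rm(b)} There is a constant $c_q$ such that every $f:\Om_2^n\to E$ with $W(f)\le1$ satisfies
$$
\bP\{\|f\|\ge\bE\|f\|+t\}\le\exp\big(-\tau_qt^2+c_qt^{3/2}\big),\quad t>0.
$$
Consequently,
\begin{equation}
\label{iff}
\sup_n\ \sup_{W(f)\le1}\bE e^{\tau(\|f\|-\bE\|f\|)_+^2}<\infty\quad\Longleftrightarrow\quad\tau<\tau_q.
\end{equation}
\end{thm}

\begin{rem}
\label{values}
Conjugate exponents have the same $\tau_q$, and
$$
\tau_2=\frac12,\qquad \tau_4=\tau_{4/3}=\frac38,\qquad \tau_1=\tau_\infty=\frac14.
$$
For $q\notin\{1,2,\infty\}$ we have $1/4<\tau_q<1/2$.
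\end{rem}

So for the weak norm the best exponent depends on the space. For the bigger norm $P$ this dependence disappears. Our examples show that this cannot be deduced from the weak norm and a bound on the first moment.

\begin{thm}
\label{half}
{\rm(a)} For every $\tau<1/2$ there is $c(\tau)$, depending only on $\tau$, such that for every space $E$ of cotype $Q$ with constant $C(E)$ and every $f:\Om_2^n\to E$ with $P(f)\le1$,
$$
\bE e^{\tau\|f-\bE f\|^2}\le e^{c(\tau)C(E)^2Q^2}.
$$
For $\tau=1/2$ no space admits a bound independent of $n$.

{\rm(b)} Let $1<q<\infty$, $q\ne2$. There is $\tau<1/2$ such that $\bE e^{\tau\|f-\bE f\|^2}$ is unbounded over the functions $f:\Om_2^n\to\ell^q$, $n\ge1$, with $W(f)\le1$ and $\bE\|f-\bE f\|\le1$.
\end{thm}

\begin{rem}
For linear $f$, asymptotically exact moment and tail bounds are due to Oleszkiewicz \cite{O}. We do not study lower tails, or the sharpness of the factor $C(E)^2Q^2$.
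\end{rem}

Section \ref{comb} proves Theorem \ref{main}(b). Section \ref{ex} contains the examples, which also show that the constant in \eqref{BV2} is exact. Theorem \ref{half}(a) is proved in Section \ref{big}.

\section{Combining LSI \cite{G} and the asymmetry of Bregman distances}
\label{comb}

Let $W(f)\le1$. For each $x$ choose $\xi(x)$ in the unit ball of $E^*$ with $\langle\xi(x),f(x)\rangle=\|f(x)\|$, and put $a_i(x)=\langle\xi(x),D_if(x)\rangle$. Then
\begin{equation}
\label{slopes}
\sum_ia_i(x)^2\le1,\qquad D_i\|f\|(x)\le a_i(x).
\end{equation}
The second inequality holds because $\|f(x^i)\|\ge\langle\xi(x),f(x^i)\rangle$. It is the observation from \cite[Lemma 6]{CE} on which \cite{BV} rests, and it uses one end of each edge. The next proposition lets us use both ends.

\begin{prop}
\label{herbst}
Let $v\ge1$, and let $g,a_1,\dots,a_n$ be real functions on $\Om_2^n$ with $\sum a_i^2\le1$. Suppose that whenever $d:=D_ig(x)>0$, we have
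$$
d\le a_i(x),\qquad d^2\le v\,\frac{a_i(x)^2+a_i(x^i)^2}2.
$$
Then $\bP\{g\ge\bE g+t\}\le e^{-t^2/(2v)}$ for $t\ge0$.
\end{prop}

\begin{proof}
Let $\la>0$, and consider an edge with $g(x)=m+d$, $g(x^i)=m-d$, $d>0$. By the assumptions,
$$
d^2\cosh\la d=d^2\sinh\la d+d^2e^{-\la d}\le\frac v2\big(e^{\la d}a_i(x)^2+e^{-\la d}a_i(x^i)^2\big).
$$
Since $\sinh^2(u/2)\le\frac{u^2}4\cosh u$, we get
$$
(D_ie^{\la g/2})^2=e^{\la m}\sinh^2\frac{\la d}2\le\frac{v\la^2}8\big(e^{\la g(x)}a_i(x)^2+e^{\la g(x^i)}a_i(x^i)^2\big).
$$
Now LSI, $\Ent F^2\le2\sum_i\bE(D_iF)^2$, gives $\Ent e^{\la g}\le\frac{v\la^2}2\bE e^{\la g}$. In other words, $(\la^{-1}\log\bE e^{\la g})'\le v/2$. We finish as in the Herbst argument: integration gives $\bE e^{\la(g-\bE g)}\le e^{v\la^2/2}$, and Markov's inequality gives the claim.
\end{proof}

By \eqref{slopes} one can always take $g=\|f\|$ and $v=2$. This is the known bound $e^{-t^2/4}$, and it proves Theorem \ref{main}(b) for $q=1,\infty$.

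\subsection{The constant $\gamma_q$}
Let $1<q<\infty$ and $\vf(t)=|t|^q/q$. The Bregman distance of $\vf$ is
$$
B(\beta,\alpha):=\vf(\beta)-\vf(\alpha)-\vf'(\alpha)(\beta-\alpha)=\frac{|\beta|^q}q+\frac{|\alpha|^q}{q'}-\vf'(\alpha)\beta,
$$
where $q'=q/(q-1)$. Taylor's formula gives $B(m\mp1,m\pm1)=\int_{-1}^1(1\pm s)\vf''(m+s)\,ds$. The quotient in \eqref{gamma} is continuous and odd in $m$, tends to $0$ at infinity, and is less than $1$. So the maximum exists, $\gamma_q<1$, and by homogeneity
\begin{equation}
\label{gammaB}
\gamma_q=\max_{\alpha\ne\beta}\frac{B(\alpha,\beta)-B(\beta,\alpha)}{B(\alpha,\beta)+B(\beta,\alpha)}.
\end{equation}
Taking $m=\pm1$ in \eqref{gamma} gives
\begin{equation}
\label{gammalow}
\gamma_q\ge|1-2/q|.
\end{equation}
For $q=2$ the quotient vanishes. For $q=4$ it equals $2m/(3m^2+1)$, so $\gamma_4=1/\sqrt3$. Finally, $B_q(\beta,\alpha)=B_{q'}(\vf'(\alpha),\vf'(\beta))$, whence $\gamma_q=\gamma_{q'}$. This proves Remark \ref{values}.

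These facts about $B$ are known in convex optimization, where $(1-\gamma_q)/(1+\gamma_q)$ is called the symmetry coefficient of $\vf$; see \cite{BBT}, \cite{K}, \cite{NG}.

\subsection{Estimate on one edge}

\begin{prop}
\label{edge}
Let $1<q<\infty$, let $E$ be as in Theorem \ref{main}, and let $\|f(x)\|\ge\|f(x^i)\|>0$. Then
$$
\big(D_i\|f\|(x)\big)^2\le(1+\gamma_q^2)\Big(\frac{\|f(x)\|}{\|f(x^i)\|}\Big)^{2q-2}\,\frac{a_i(x)^2+a_i(x^i)^2}2.
$$
\end{prop}

\begin{proof}
Put $u=f(x)$, $w=f(x^i)$ and
$$
\Delta=\frac{\|u\|^q-\|w\|^q}q,\qquad A=2\|u\|^{q-1}a_i(x),\qquad A'=2\|w\|^{q-1}a_i(x^i).
$$
In real $\ell^q$ or $L^q$ we have $\|u\|^{q-1}\xi(x)=\vf'(u)$, and similarly for $w$. Therefore
$$
A-\Delta=\int B(w,u),\qquad A'+\Delta=\int B(u,w).
$$
In $S_q$ we may assume that $u,w$ are self-adjoint, by means of the real-linear isometry $u\mapsto2^{-1/q}\left(\begin{smallmatrix}0&u\\u^*&0\end{smallmatrix}\right)$. Take orthonormal eigenbases $(u_j)$, $(w_k)$ with eigenvalues $\alpha_j$, $\beta_k$. Expanding traces as in the proof of Klein's inequality, we get
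$$
A-\Delta=\sum_{j,k}|\langle u_j,w_k\rangle|^2B(\beta_k,\alpha_j),\qquad
A'+\Delta=\sum_{j,k}|\langle u_j,w_k\rangle|^2B(\alpha_j,\beta_k).
$$
In both cases \eqref{gammaB} gives $(A'+\Delta)-(A-\Delta)\le\gamma_q(A+A')$. Hence
$$
2\Delta\le(1+\gamma_q)A-(1-\gamma_q)A'\le\sqrt{2(1+\gamma_q^2)}\cdot2\|u\|^{q-1}\sqrt{a_i(x)^2+a_i(x^i)^2}.
$$
It remains to use $\Delta\ge\|w\|^{q-1}(\|u\|-\|w\|)=2\|w\|^{q-1}D_i\|f\|(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(b)} for $1<q<\infty$]
Let $R>0$ and $g=\max(\|f\|,R+2)$. Suppose that $D_ig(x)>0$. Then $D_ig(x)\le D_i\|f\|(x)\le1$ and $\|f(x)\|>R+2$, so $\|f(x)\|/\|f(x^i)\|\le1+2/R$. By \eqref{slopes} and Proposition \ref{edge}, we may apply Proposition \ref{herbst} with $v=(1+\gamma_q^2)(1+2/R)^{2q-2}$. Since $\bE g\le\bE\|f\|+R+2$, for $t\ge R+2$ we obtain
$$
\bP\{\|f\|\ge\bE\|f\|+t\}\le\exp\Big(-\tau_q\frac{(t-R-2)^2}{(1+2/R)^{2q-2}}\Big).
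$$
For $t\ge4$ choose $R=\sqrt t$. For $t<4$ the claim is trivial if $c_q\ge1$.
\end{proof}

\section{The examples}
\label{ex}

Let $1<q<\infty$, $\gamma=\gamma_q$ and $\kappa=\sqrt{1+\gamma^2}$.

\begin{prop}
\label{constr}
Let $\mu>0$, and let $\psi:\bR\to[0,\infty)$ be a Lipschitz function such that
\begin{equation}
\label{ellipse}
(\psi'-\gamma\mu\psi)^2+(\mu\psi)^2\le1\quad\text{a.e.}
\end{equation}
Then there is a uniformly bounded sequence of functions $f_k:\Om_2^{n_k}\to\ell^q_{N_k}$ with $W(f_k)\le1$, $\bE f_k=0$, and $\|f_k\|\to\psi(G)$ in distribution.
\end{prop}

\begin{proof}
\emph{Reductions.} Note that $\psi\le1/\mu$. Condition \eqref{ellipse} says that $(\psi,\psi')$ lies in an ellipse centered at $0$, so it survives mollification. Multiplication by a slowly varying cutoff then preserves it up to an arbitrarily small error. Next, by \eqref{gammaB}, continuity and homogeneity, there are nonzero $\alpha,\beta$ with $|\alpha|\ne|\beta|$ and
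$$
B(\beta,\alpha)=1-\tilde\gamma,\qquad B(\alpha,\beta)=1+\tilde\gamma,
$$
where $\tilde\gamma$ is as close to $\gamma$ as we wish.

Put $s(x)=n^{-1/2}\sum x_i$. For fixed $\alpha,\beta$ and a smooth compactly supported $\psi\ge0$, we will construct $f$ on $\Om_2^n$ such that $\|f(x)\|=\psi(s(x))$ and, as $n\to\infty$,
\begin{equation}
\label{goal}
W(f)^2\le\max_{\bR}\big[(\psi'-\tilde\gamma\mu\psi)^2+(\mu\psi)^2\big]+o(1),\qquad\|\bE f\|=o(1).
\end{equation}
This suffices: pass to $(f-\bE f)/\max(1,W(f))$, use the central limit theorem, and take a diagonal sequence. The $O$-terms below are uniform in $x$ and $i$.

\smallskip
\emph{The function.} Let $\eps=2\mu/\sqrt n$, with $n$ large. Consider the unit vectors
$$
e_+=\big((1-\eps|\alpha|^q)^{1/q},\ \eps^{1/q}\alpha\big),\qquad
e_-=\big((1-\eps|\beta|^q)^{1/q},\ \eps^{1/q}\beta\big)
$$
in $\ell^q(\{0,1\})$. Define
$$
U(x)=e_{x_1}\otimes\dots\otimes e_{x_n}\in\ell^q(\{0,1\}^n),\qquad f(x)=\psi(s(x))\,U(x).
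$$
Then $\|U(x)\|=1$, and so $\|f(x)\|=\psi(s(x))$.

\smallskip
\emph{The weak norm.} Fix $x$. The weights $\nu(\omega)=|U(x)(\omega)|^q$ form a product probability measure on $\{0,1\}^n$. Coordinatewise division by $U(x)$ is an isometry of $\ell^q(\{0,1\}^n)$ onto $L^q(\nu)$. The quotients
$$
\frac{U(x^i)}{U(x)}(\omega)=\frac{e_{-x_i}(\omega_i)}{e_{x_i}(\omega_i)},\qquad i=1,\dots,n,
$$
are independent under $\nu$. If $x_i=1$, the mean of the $i$-th quotient is
$$
(1-\eps|\alpha|^q)^{1/q'}(1-\eps|\beta|^q)^{1/q}+\eps\vf'(\alpha)\beta=1-\eps B(\beta,\alpha)+O(\eps^2).
$$
If $x_i=-1$, then $\alpha$ and $\beta$ change places. Thus
$$
\frac{U(x^i)}{U(x)}=1-\theta_i+\zeta_i,\qquad \theta_i=\eps(1-\tilde\gamma x_i)+O(\eps^2),
$$
where the $\theta_i$ are numbers and the $\zeta_i$ are independent with mean zero. We have $\zeta_i=O(\eps)$ if $\omega_i=0$. Otherwise $\zeta_i=O(1)$, and this happens with probability $O(\eps)$. So $\|\zeta_i\|_{L^r(\nu)}=O(\eps^{1/r})$ for $r=\max(q,2)$.

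Write $s=s(x)$ and $s_i=s(x^i)=s-2x_i/\sqrt n$. Then $D_if(x)/U(x)=A_i-\frac12\psi(s_i)\zeta_i$, where
$$
A_i=\frac{\psi(s)-\psi(s_i)(1-\theta_i)}2=\frac{\mu\psi(s)+x_i\big(\psi'(s)-\tilde\gamma\mu\psi(s)\big)}{\sqrt n}+O\Big(\frac1n\Big).
$$
When we square and sum, the cross term carries the factor $\psi(s)s/\sqrt n$. It is $O(n^{-1/2})$, because $\psi$ has compact support. Hence
$$
\sum_iA_i^2=\big(\psi'(s)-\tilde\gamma\mu\psi(s)\big)^2+\big(\mu\psi(s)\big)^2+O(n^{-1/2}).
$$
If $\sum c_i^2\le1$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
$$
\Big\|\sum_ic_i\psi(s_i)\zeta_i\Big\|_{L^q(\nu)}\le C_r\|\psi\|_\infty\Big(\sum_ic_i^2\|\zeta_i\|_{L^r(\nu)}^2\Big)^{1/2}=O(\eps^{1/r}).
$$
Therefore $\|\sum c_iD_if(x)\|\le(\sum A_i^2)^{1/2}+O(\eps^{1/r})$. This is the first part of \eqref{goal}.

\smallskip
\emph{The mean.} Coordinatewise, $|\bE f|\le\|\psi\|_\infty\,\bar e^{\,\otimes n}$, where $\bar e=(|e_+|+|e_-|)/2$. We have
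$$
\|\bar e\|^q=1-\eps\Big[\frac{|\alpha|^q+|\beta|^q}2-\Big(\frac{|\alpha|+|\beta|}2\Big)^q\Big]+O(\eps^2).
$$
The bracket is positive because $|\alpha|\ne|\beta|$. Since $n\eps\to\infty$, we get $\|\bE f\|\to0$.
\end{proof}

\subsection{The choice of $\psi$}
At the height $\mu\psi=z$, the largest slope allowed by \eqref{ellipse} is
$$
F(z)=\gamma z+\sqrt{1-z^2}\le\kappa.
$$
On $[0,\gamma/\kappa]$ the function $F$ increases from $1$ to $\kappa$. Define $\chi$ as follows. It vanishes on $(-\infty,0]$, then solves $\chi'=F(\chi)$ until it reaches $1/\kappa$, and is constant afterwards. It is $\kappa$-Lipschitz, and $(\chi'-\gamma\chi)^2+\chi^2\le1$ a.e. So $s\mapsto\chi(s_*+\mu s)/\mu$ satisfies \eqref{ellipse} for every $s_*\in\bR$ and $\mu>0$. Let $s_0\ge0$ be the point at which $\chi(s_0)=\gamma/\kappa<1/\kappa$.

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)} and of \eqref{iff}]
Each of the three spaces contains all $\ell^q_N$ isometrically. Let first $1<q<\infty$, and take
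$$
\psi_\mu(s)=\chi(s_0+\sqrt\mu+\mu s)/\mu,\qquad R_\mu=\psi_\mu(0).
$$
As $\mu\to0$, we have
\begin{equation}
\label{lim}
R_\mu\to\infty,\qquad\psi_\mu(s)-R_\mu\to\kappa s,\qquad|\psi_\mu(s)-R_\mu|\le\kappa|s|.
\end{equation}
Hence $\psi_\mu(G)-\EE\psi_\mu(G)\to\kappa G$. For fixed $\mu$ the functions from Proposition \ref{constr} are uniformly bounded, so the means of their norms converge to $\EE\psi_\mu(G)$. A diagonal sequence proves (a).

For every $\eps>0$, the space $\ell^r_N$ embeds with distortion $1+\eps$ into some $\ell^\infty_M$. If $1<r<2$, it also embeds with this distortion into some $\ell^1_M$, by means of $r$-stable variables \cite{LT}. So the examples in $\ell^r$ can be moved to these spaces with an arbitrarily small uniform change of $\|f\|$. By \eqref{gammalow}, $\gamma_r\to1$ as $r\to1$ or $r\to\infty$. This proves (a) for $q=1,\infty$.

By (b), the supremum in \eqref{iff} is finite for $\tau<\tau_q$. By (a) and Fatou's lemma, for $\tau\ge\tau_q$ it is at least $\EE e^{G_+^2/2}=\infty$.
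\end{proof}

\begin{proof}[Proof of Theorem \ref{half}{\rm(b)}]
Now $\gamma>0$, so $s_0>0$ and $\chi'>1$ on $(0,s_0)$. Thus $\chi(s_0)>s_0$, and we can fix $\tau$ with $s_0^2/(2\chi(s_0)^2)<\tau<1/2$. Take $\psi(s)=\chi(\mu s)/\mu$. Then $\EE\psi(G)\le\kappa\,\EE G_+<1$, while
$$
\EE e^{\tau\psi(G)^2}\ge e^{\tau\chi(s_0)^2/\mu^2}\,\PP\{G\ge s_0/\mu\}\longrightarrow\infty,\qquad\mu\to0.
$$
It remains to apply Proposition \ref{constr}.
\end{proof}

\subsection{Two more remarks on sharpness}

\begin{rem}
For every $p\ge2$, the constant $p^2$ in \eqref{BV2} is exact in $\ell^1$, a space of cotype $2$. Indeed, let $V=(\psi_\mu(G)/R_\mu)^p$. By \eqref{lim}, $R_\mu(V-1)\to p\kappa G$, with a majorant polynomial in $|G|$. Write $\Ent V=\EE\Theta(V)-\Theta(\EE V)$, where $\Theta(v)=v\log v-v+1$. We have $0\le\Theta(v)\le(v-1)^2$, and $\Theta(v)\sim(v-1)^2/2$ near $1$. So dominated convergence gives
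$$
\frac{\Ent\psi_\mu(G)^p}{(\EE\psi_\mu(G)^p)^{1-2/p}}\longrightarrow\frac{1+\gamma_q^2}2\,p^2.
$$
Apply Proposition \ref{constr}, embed into $\ell^1$, and let $q\to1$.
\end{rem}

\begin{rem}
The critical exponent for the weak norm is not stable under small changes of the norm. This follows from an elementary example with a convex function, for which we claim no novelty. Fix $\eps>0$. For large $n$ let $m=\lceil n/2+n^{2/3}\rceil$, and equip $\bR^n$ with the norm
$$
\|u\|=\max\Big(\frac{\|u\|_2}{1+\eps},\ \frac1{\sqrt m}\max_{|I|=m}\sum_{i\in I}|u_i|\Big)\le\|u\|_2.
$$
The function $f(x)=(1+x_i)_{i\le n}$ has $W(f)\le1$. Outside a set of measure at most $2e^{-2n^{1/3}}$, its norm equals $(n+\sum x_i)/\sqrt m$. So $\|f\|-\bE\|f\|\to\sqrt2\,G$. The $\ell^2$-sum of these spaces is $(1+\eps)$-isomorphic to $\ell^2$, but its critical exponent is $1/4$.
\end{rem}

\section{The bigger gradient. A comparison with \cite{BV}}
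\label{big}

Here we prove Theorem \ref{half}(a), that is, we replace $1/(4e)$ in \eqref{BV1} by any $\tau<1/2$. The failure at $\tau=1/2$ follows from the central limit theorem and Fatou's lemma, applied to $n^{-1/2}\sum x_i$ times a unit vector. Below, $c$ denotes universal constants and $|\cdot|$ is the Euclidean norm.

\subsection{Sums with dependent coefficients}
Let $v_1,\dots,v_n\in E$ satisfy
\begin{equation}
\label{rad}
\bE_\delta\Big\|\sum_i\delta_iv_i\Big\|^2\le4.
\end{equation}
The set $\{(\langle\xi,v_i\rangle)_i:\|\xi\|\le1\}$ lies in the Euclidean ball of radius $2$. By the theorem of Bednorz and Lata\l a \cite[Theorem 1.1]{BL}, it is contained in the sum of an $\ell^1$-ball of radius $c$ and a set $T$ with $\EE\sup_{z\in T}\sum z_iG_i\le c$. Here the $G_i$ are independent copies of $G$. After discarding the unused points of $T$, we have $\sup_{z\in T}|z|\le c$ and
\begin{equation}
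\label{BL}
\Big\|\sum_id_iv_i\Big\|\le c\max_i|d_i|+\sup_{z\in T}|\langle z,d\rangle|,\qquad d\in\bR^n.
\end{equation}
We need two standard properties of such a set $T$, see \cite[Sections 7.4, 8.5, 8.6]{V}. By Sudakov's inequality, $T$ contains a $\rho$-net of at most $e^{c/\rho^2}$ points for every $\rho>0$. By Talagrand's majorizing measure theorem, if a random vector $d$ satisfies $\EE e^{\langle z,d\rangle}\le e^{\Lambda^2|z|^2}$ for all $z\in\bR^n$, then
\begin{equation}
\label{MM}
\Big(\EE\sup_{z\in T}|\langle z,d\rangle|^Q\Big)^{1/Q}\le c\Lambda\sqrt Q.
\end{equation}

The next proof adapts the disjoint copies argument of Maurey and Pisier \cite{MP} to dependent variables.

\begin{prop}
\label{mart}
Let $E$ have cotype $Q$ with constant $C(E)$, and assume \eqref{rad}. Let $\eta\in\{0,1\}^n$ be random, with $p_i:=\PP\{\eta_i=1\mid\eta_1,\dots,\eta_{i-1}\}\le\theta\le1$. Then
$$
\EE\Big\|\sum_i(\eta_i-p_i)v_i\Big\|\le c\,C(E)\,\theta^{1/(2Q)}\Big(1+\sqrt{\frac Q{\log(e/\theta)}}\Big).
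$$
\end{prop}

\begin{proof}
Let $N=\lfloor\theta^{-1/2}\rfloor$, and let $U_i$ be independent and uniform on $[0,1]$. For $k\le N$ define recursively $p_i^k=p_i(\eta^k_1,\dots,\eta^k_{i-1})$ and
$$
\eta_i^k=\mathbf 1\{(k-1)\theta\le U_i<(k-1)\theta+p_i^k\}.
$$
Each $\eta^k$ has the law of $\eta$. Put $S_k=\sum_i(\eta_i^k-p_i^k)v_i$.

For fixed signs $\delta_k$ we have $\sum_k\delta_kS_k=\sum_id_iv_i$, where $d_i=\sum_k\delta_k(\eta_i^k-p_i^k)$ are martingale differences. The intervals above are disjoint, so $|\sum_k\delta_k\eta_i^k|\le\mathbf 1\{U_i<\sqrt\theta\}$. Hence $|d_i|\le2$, and, given $U_1,\dots,U_{i-1}$, the subgaussian norm of $d_i$ is at most $c/\sqrt{\log(e/\theta)}$. Thus \eqref{MM} holds with $\Lambda=c/\sqrt{\log(e/\theta)}$. By cotype and \eqref{BL},
$$
N\,\EE\|S_1\|^Q\le C(E)^Q\,\bE_\delta\EE\Big\|\sum_id_iv_i\Big\|^Q\le\big(c\,C(E)(1+\Lambda\sqrt Q)\big)^Q.
$$
Since $N\ge\theta^{-1/2}/2$, the claim follows.
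\end{proof}

\subsection{A change of measure}
Let $P(f)\le1$, $\bE f=0$ and $g=\|f\|$, and let $\xi,a_i$ be as in \eqref{slopes}. Fix $\la>0$ and $L\ge1$. Constants $c_L$ depend only on $L$.

If $x,y$ differ in $k$ coordinates, then $\|f(x)-f(y)\|\le4\sqrt k$. Indeed, fix a functional of norm one and walk from $x$ to $y$. When $j$ coordinates remain to be changed, one of them changes the value of the functional on $f$ by at most $2/\sqrt j$. Choose that one at each step.

Let $k(z)$ be the number of minus signs in $z\in\Om_2^n$, and let $xz$ be the coordinatewise product. Define
$$
V(x)=\max_z\big(\la g(xz)-Lk(z)\big),\qquad h=\frac{e^V}{\bE e^V},\qquad H=\Ent h.
$$
Then $\la g\le V\le\la g+4\la^2/L$, and so
\begin{equation}
\label{var}
\log\bE e^{\la g}\le\log\bE e^V=\bE hV-H\le\frac{4\la^2}L+\la\,\bE hg-H.
\end{equation}
Clearly $|V(x)-V(x^i)|\le L$. If $z$ is optimal for $x$, then $D_iV(x)\le\la a_i(xz)$, so $\sum_i(D_iV)_+^2\le\la^2$. At the upper end of an edge we have $0\le D_ih\le hD_iV$. Summing over the edges, we get
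\begin{equation}
\label{reg}
h(x^i)\le e^Lh(x),\qquad\sum_i\bE\frac{(D_ih)^2}h\le(1+e^L)\la^2.
\end{equation}

\begin{prop}
\label{transport}
For every $\rho>0$,
$$
\bE hg\le\sqrt{2H}+c_L\big(C(E)Q+\rho\la+e^{c/\rho^2}(1+\sqrt\la)\big).
$$
\end{prop}

\begin{proof}
We differentiate the heat kernel, as in \cite{IVHV}. Let $P_t=\exp(-t\sum D_i)$, $h_t=P_th$ and $b=(1-e^{-t})/2$. Note that
\begin{equation}
\label{db}
\frac{dt}{\sinh t}=\frac{db}{b(1-b)}\le\frac{2\,db}b.
\end{equation}
Let $X$ have density $h$, and obtain $Y$ by changing each sign of $X$ independently with probability $b$. Then $Y$ has density $h_t$. Put
$$
\eta_i=\mathbf 1\{X_i\ne Y_i\},\qquad\sigma_i=\frac{b-\eta_i}{\sinh t}.
$$
Applying $D_i$ in the variable $y$ multiplies the kernel $\prod_jb^{\eta_j}(1-b)^{1-\eta_j}$ by $\sigma_i$. So for any function $\phi$,
\begin{equation}
\label{kernel}
D_iP_t(h\phi)(y)=h_t(y)\,\EE[\sigma_i\phi(X)\mid Y=y].
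\end{equation}
Since $\bE f=0$,
$$
\bE hg=\bE\langle h\xi,f\rangle=\int_0^\infty\sum_i\bE\langle D_iP_t(h\xi),D_if\rangle\,dt.
$$
The $i$-th bracket takes equal values at $y$ and $y^i$. We may therefore multiply it by the weight $w_i=h_t/m_i$, where $m_i(y)=(h_t(y)+h_t(y^i))/2$. Put $v_i=w_iD_if$. Then \eqref{kernel} gives
\begin{equation}
\label{repr}
\bE hg\le\int_0^\infty\EE\Big\|\sum_i\sigma_iv_i(Y)\Big\|\,dt.
\end{equation}
As $0\le w_i\le2$, the contraction principle shows that the vectors $v_i(y)$ satisfy \eqref{rad} for every $y$. We split $\sigma=u+(\sigma-\pi)+Z$, where
$$
u_i=\EE[\sigma_i\mid Y]=\frac{D_ih_t}{h_t}(Y),\qquad\pi_i=\EE[\sigma_i\mid Y,\eta_1,\dots,\eta_{i-1}],\qquad Z=\pi-u,
$$
and estimate the three contributions to \eqref{repr}.

\smallskip
\emph{The term $u$.} Let $H_t=\Ent h_t$ and $I_t=-H_t'=\sum_i\bE D_ih_t\,D_i\log h_t$. We have $W(f)\le1$, and the logarithmic mean does not exceed the arithmetic mean. Hence
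$$
\Big(\EE\Big\|\sum_iu_iv_i\Big\|\Big)^2\le\sum_i\bE h_tw_i^2u_i^2=\sum_i\bE\frac{(D_ih_t)^2}{m_i}\le I_t.
$$
By LSI, $I_t\ge4\sum_i\bE(D_i\sqrt{h_t})^2\ge2H_t$. So, as in \cite{OV}, $\sqrt{I_t}\le-(\sqrt{2H_t})'$. This term contributes at most $\sqrt{2H}$.

\smallskip
\emph{The term $\sigma-\pi$.} Let $\mathcal F_i$ be generated by $Y$ and by all $\eta_j$, $j\ne i$. Bayes' formula and \eqref{reg} give
\begin{equation}
\label{post}
\PP\{\eta_i=1\mid\mathcal F_i\}\le\theta:=\min(1,e^Lb).
\end{equation}
Apply Proposition \ref{mart} conditionally on $Y$. By \eqref{db}, with $\theta=e^{-r}$ in the range $b<e^{-L}$, the contribution is at most
$$
c\,C(E)\Big(L(1+\sqrt Q)+\int_0^\infty e^{-r/(2Q)}\big(1+\sqrt{Q/r}\big)\,dr\Big)\le c_LC(E)Q.
$$

\smallskip
\emph{The term $Z$.} We show that $|Z|$ is at most of order $\la$, while each one-dimensional projection of $Z$ is much smaller. Freeze $X_j$, $j\ne i$, and use \eqref{kernel} in dimension one. This gives
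$$
\big|\EE[\sigma_i\mid\mathcal F_i]\big|\le\frac{e^{-t}|D_ih(X)|}{\min(h(X),h(X^i))}.
$$
Both $u_i$ and $\pi_i$ are conditional expectations of $\EE[\sigma_i\mid\mathcal F_i]$. So \eqref{reg} yields
\begin{equation}
\label{Z}
\max_i|Z_i|\le c_Le^{-t},\qquad\EE|Z|^2\le c_Le^{-2t}\la^2,\qquad J_t:=\EE|u|^2\le c_Le^{-2t}\la^2.
\end{equation}

Let $K=K_t(y)$ be the off-diagonal part of the covariance matrix of $\sigma$ given $Y=y$. Differentiating the kernel twice, we get for $i\ne j$
$$
K_{ij}=\frac{D_jD_ih_t}{h_t}-u_iu_j=\frac{h_t(y^j)}{h_t(y)}\,D_ju_i.
$$
The last fraction is at most $e^L$, since $h_t$ is an average of translates of $h$. Both $h_t$ and $h_tu_i=D_ih_t$ solve the heat equation, and $J_t=\sum_i\bE h_tu_i^2$. Hence
$$
-J_t'=\sum_{i,j}\bE h_t\big(2u_iD_ju_i-D_j(u_i^2)\big)=2\sum_{i,j}\bE h_t(D_ju_i)^2\ge2e^{-2L}\,\EE\|K\|_{HS}^2.
$$
By H\"older's inequality on each interval $[k,k+1]$ and by \eqref{Z},
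\begin{equation}
\label{K}
\int_0^\infty\EE\|K\|_{HS}^{1/2}\,dt\le c_L\sum_{k\ge0}J_k^{1/4}\le c_L\sqrt\la.
\end{equation}

Now write $Z=(\sigma-u)-(\sigma-\pi)$ and condition on $Y$. By \eqref{post}, the coordinates of both vectors have variance at most $e^Lb/\sinh^2t$. Those of $\sigma-\pi$ are martingale differences. Thus, for $z\in\bR^n$,
$$
\EE[\langle z,Z\rangle^2\mid Y]\le|z|^2\Big(\frac{4e^Lb}{\sinh^2t}+2\|K\|_{HS}\Big).
$$
For each value of $Y$, apply \eqref{BL} and replace $T$ by its $\rho$-net. Bound the maximum over the net by the square root of the sum of squares. Together with \eqref{Z}, this gives
$$
\EE\Big\|\sum_iZ_iv_i\Big\|\le c_Le^{-t}(1+\rho\la)+c_Le^{c/\rho^2}\Big(\frac{\sqrt b}{\sinh t}+\EE\|K\|_{HS}^{1/2}\Big).
$$
By \eqref{db} and \eqref{K}, the integral in $t$ is at most $c_L\big(\rho\la+e^{c/\rho^2}(1+\sqrt\la)\big)$.
\end{proof}

\subsection{End of the proof of Theorem \ref{half}(a)}
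Insert Proposition \ref{transport} into \eqref{var}, and use $\la\sqrt{2H}-H\le\la^2/2$:
$$
\log\bE e^{\la g}\le\Big(\frac12+\frac4L+c_L\rho\Big)\la^2+c_LC(E)Q\la+c_Le^{c/\rho^2}(\la+\la^{3/2}).
$$
Given $\eps>0$, choose first $L$ large and then $\rho$ small. Next use $\la^{3/2}\le\delta\la^2+\la/\delta$ with $\delta$ small. Since $C(E)Q\ge2$, we obtain
$$
\log\bE e^{\la g}\le(1+\eps)\frac{\la^2}2+M\la\quad\text{for all }\la>0,\qquad M=c_\eps C(E)Q,
$$
where $c_\eps$ depends only on $\eps$. Hence $\bP\{g\ge M+t\}\le e^{-t^2/(2+2\eps)}$ for $t>0$. Finally,
$$
g^2\le(1+\eps)(g-M)_+^2+(1+1/\eps)M^2.
$$
Choosing $\eps$ with $2\tau(1+\eps)^2<1$, we get $\bE e^{\tau g^2}\le e^{c(\tau)C(E)^2Q^2}$. \qed

\end{document}
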